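\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\law}{\operatorname{law}}
\newcommand{\dv}{\operatorname{div}_v}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{Bridges of an inertial gas:\\ realizable density flows and their cost in information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which flows of phase-space densities can be imposed on a gas of inertial Brownian particles when the force must derive from a potential and the state is read only through finite-valued measurements. The particles have constant scalar friction and noise intensity, and start independently from a density with finite entropy and second moment. The potential may couple all particles and is not limited in strength, speed or spatial scale. Flows are matched in the quadratic Wasserstein distance per particle, in the mean over time and at the final time, as the number of particles tends to infinity. In this setting, a flow is realizable within a given continuous information budget if and only if it conserves mass and satisfies one entropy inequality. In particular, without measurements, conservation of mass and a cumulative form of the second law are the only obstructions. The result gives the exact price in bits of any such flow. For the scalar frictionless Ornstein-Uhlenbeck bridge, the price is four bits per particle each time the time to go is halved.
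\end{abstract}

\section{Introduction}

Two facts about the manipulation of a gas go back to the nineteenth century. By Liouville's theorem a force field cannot compress phase volume, whereas Maxwell's agent, who reads the velocities of the molecules, can. The same distinction is present in the Langevin model of a particle of unit mass,
\begin{equation}\label{eq:one}
dx=v\,dt,\qquad dv=(F-\lambda v)\,dt+\sigma\,dw .
\end{equation}
Here $x,v\in\RR^n$ are position and velocity, $F$ is the applied force, $\lambda\ge0$ the friction, $\sigma>0$ the noise intensity and $w$ a standard Wiener process. We write $q=\sigma^2/2$.

Chen and Georgiou \cite{CG} showed that the bridges of linear systems are generated by minimum-energy feedback. For $n=1$, $\lambda=0$, $\sigma=1$, the process pinned at the origin at times $0$ and $1$, which they call the Ornstein-Uhlenbeck bridge, results from
\begin{equation}\label{eq:CG}
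F=-\frac{6}{(1-t)^2}\,x-\frac{4}{1-t}\,v .
\end{equation}
Their goal was to interpolate the distributions of many-particle systems, and this was carried further by means of Schr\"odinger bridges \cite{CGP}. These constructions feed back the velocity, which a trap cannot do. We therefore ask which interpolations a potential can produce by itself, and how much must be measured to produce the others.

We answer both questions for a large gas in an arbitrary many-body potential. Let $h$ denote entropy and $I$ the Fisher information in the velocity variable. Theorem~\ref{thm:main} states that a flow $f_t(x,v)$ with finite second moments and finite initial entropy can be approximated, using $R(t)$ nats per particle up to time $t$, exactly when it conserves mass and
\begin{equation}\label{eq:intro}
h(f_t)+R(t)\ \ge\ h(f_0)+\int_0^t\big(qI(f_s)-\lambda n\big)\,ds .
\end{equation}

The necessity of \eqref{eq:intro} is a version of the second law with feedback \cite{TL,SU,HS}; the entropy removed by velocity feedback was identified in \cite{KQ}. Our contribution is the converse, for which we know of no earlier statement. For overdamped particles a potential controls the whole probability current, and finite-time thermodynamics reduces to optimal transport \cite{Aurell}. With inertia it does not, and the literature has concentrated on harmonic traps \cite{GSS}, extremal equations \cite{MG}, and speed limits that need not be tight \cite{DS,SMG}. The closest controllability result is that of Kazandjian, Pozzoli and Sigalotti \cite{KPS}. Without noise or friction, they show that the approximately reachable final densities are the rearrangements of the initial one. Here the whole flow is prescribed, so the noise cannot be avoided by acting quickly, and large excursions of the velocity are not allowed.

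Several ideas in the proof come from elsewhere. Shears and harmonic rotations generate Hamiltonian maps in \cite{BT,KPS}. That many copies and a small ancilla reduce thermodynamic constraints to a few extensive quantities is a theme of resource theories \cite{SOF}, and the advantage of many-body protocols in finite time is shown in \cite{RAP}. We also use auxiliary variables to restore conservation of volume, as in Nos\'e's thermostat \cite{Nose}, an unstable system under quantized control, as in the data-rate theorem \cite{NE}, and an echo \cite{Hahn}.

In what follows, we first derive the constraints on the statistics of the gas. We then show that a potential can imitate divergence-free velocity feedback, and use this to construct an SDE for any flow that meets the constraints. The two-point problem and examples come last.

\section{Flows of an inertial gas}\label{sec:flows}

\subsection{Protocols and realizable flows}

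Let $\mathcal P_2$ be the set of probability measures in the variable $z=(x,v)\in\RR^{2n}$ with finite second moment, and let $W_2$ be the quadratic Wasserstein distance. The functionals $h(f)=-\int f\log f$ and $I(f)=\int|\nabla_vf|^2/f$ extend to $\mathcal P_2$ by the standard formulas
\begin{align}
h(f)&=\inf\Big\{\int\psi\,df:\ \int e^{-\psi}dz=1,\ \ \psi-\tfrac12|z|^2\mbox{ bounded and continuous}\Big\},\label{eq:h}\\
I(f)&=\sup\Big\{\int\big(2\dv b-|b|^2\big)\,df:\ b\in C_c^\infty(\RR^{2n},\RR^n)\Big\}.\label{eq:I}
\end{align}
Thus $h$ is concave and upper semicontinuous for $W_2$, and $I$ is convex and lower semicontinuous. Both are invariant under translation. Hence convolution does not decrease $h$ and does not increase $I$.

Fix $\tau>0$ and $f_0\in\mathcal P_2$ with $h(f_0)$ finite. The state of $N$ particles is $Z=(X,V)\in\RR^{2D}$, where $D=nN$. It starts with law $f_0^{\otimes N}$, independently of the $D$-dimensional Wiener process $w$, and obeys
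\begin{equation}\label{eq:gas}
dX=V\,dt,\qquad dV=-\nabla U(t,X)\,dt-\lambda V\,dt+\sigma\,dw .
\end{equation}
A \emph{potential} $U$ is measurable in $t$ and smooth in $X$, with $\nabla U(t,0)$ and $\nabla^2U$ bounded. The bounds may depend on $U$. The case $U=0$ is called free motion. Let $\mathcal F_t$ be the filtration of $Z(0)$ and $w$.

A \emph{protocol} has finitely many deterministic times $0\le t_1<t_2<\dots<\tau$, possibly none. At time $t_j$ an $\mathcal F_{t_j}$-measurable message is produced, with values in a finite set $\mathcal M_j$. The potential at time $t$ may depend on the messages produced before $t$. The information used per particle is
\[
r(t)=\frac1N\sum_{t_j<t}\log|\mathcal M_j| .
\]

A \emph{flow} is a Borel family $(f_t)_{0\le t\le\tau}$ in $\mathcal P_2$ that starts at $f_0$ and has $\int_0^\tau\!\int|z|^2df_t\,dt<\infty$. It need not be continuous. We compare flows, in any dimension, by
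\[
\cD(f,g)^2=\int_0^\tau W_2(f_t,g_t)^2dt+W_2(f_\tau,g_\tau)^2 .
\]
A \emph{budget} is a continuous nondecreasing function $R:[0,\tau]\to[0,\infty)$. The flow $f$ is \emph{realizable with budget $R$} if there are protocols, one for each $N$, with $r\le R$ and
\begin{equation}\label{eq:real}
\lim_{N\to\infty}\frac1N\,\cD\big(\law Z,\ f^{\otimes N}\big)^2=0 .
\end{equation}
The budget $R=0$ means that nothing is measured. Finally, the \emph{deficit} of a flow is
\[
\Delta_f(t)=h(f_0)-h(f_t)+\int_0^t\big(qI(f_s)-\lambda n\big)ds\ \in(-\infty,\infty].
\]

\begin{thm}\label{thm:main}
Let $f_0\in\mathcal P_2$ have finite entropy. A flow $f$ is realizable with budget $R$ if and only if the following two conditions hold.
\begin{itemize}
\item[(a)] Mass is conserved: for every $\varphi\in C_c^\infty([0,\tau]\times\RR^n)$,
\[
\int\varphi(\tau,x)\,df_\tau-\int\varphi(0,x)\,df_0=\int_0^\tau\!\!\int(\partial_t\varphi+v\cdot\nabla_x\varphi)\,df_t\,dt .
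\]
\item[(b)] $\Delta_f(t)\le R(t)$ for almost every $t$ and for $t=\tau$.
\end{itemize}
\end{thm}

Taking $R$ constant, we see that the least total information per particle that realizes a mass-conserving flow is
\begin{equation}\label{eq:price}
\max\big\{0,\ \operatorname{ess\,sup}_t\Delta_f(t),\ \Delta_f(\tau)\big\}.
\end{equation}

\subsection{Statistics of the gas}

Let $\bar f_t$ be the average of the laws of the $N$ particles at time $t$. Since $dX=Vdt$, the flow $\bar f$ satisfies (a).

\begin{prop}\label{prop:nec}
For every $N$, every protocol and every $t$, we have $\Delta_{\bar f}(t)\le r(t)$.
\end{prop}

\begin{IEEEproof}
Take $\psi$ as in \eqref{eq:h}. Let $b(s,\cdot)$ depend measurably on $s$ and range over finitely many of the test fields in \eqref{eq:I}. Put $\mathbf b(s,Z)=(b(s,z_i))_{i\le N}$ and define
\[
\frac{d\tilde P}{dP}=\exp\Big(\sigma\int_0^t\mathbf b\cdot dw-q\int_0^t|\mathbf b|^2ds\Big).
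\]
Under $\tilde P$, the process $\tilde w=w-\sigma\int\mathbf b\,ds$ is a Wiener process independent of $Z(0)$, and the law of $Z(0)$ is unchanged.

For a fixed sequence $m$ of messages, consider \eqref{eq:gas} with the corresponding potential, with the extra force $2q\mathbf b$, and with noise $\tilde w$. For each noise path, its solution map $\Phi^m$ from time $0$ to time $t$ is a diffeomorphism. By Liouville's formula, the Jacobian is
\[
J^m=\exp\int_0^t\big(2q\dv\mathbf b-\lambda D\big)ds ,
\]
evaluated along the solution. On the event that the actual messages are $m$, this solution is $Z$. Let $J$ denote the same expression along $Z$, and let $g=(e^{-\psi})^{\otimes N}$. Summing over $m$ and changing variables,
\[
\tilde E\Big\{\frac{g(Z(t))\,J}{f_0^{\otimes N}(Z(0))}\Big\}\le\sum_m\tilde E\int g(\Phi^m(\zeta))\,J^m(\zeta)\,d\zeta=e^{Nr(t)} .
\]
Write the left side as an expectation under $P$ and apply Jensen's inequality. After division by $N$,
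\[
h(f_0)-\int\psi\,d\bar f_t+q\int_0^t\!\!\int\big(2\dv b-|b|^2\big)d\bar f_s\,ds-\lambda nt\le r(t).
\]
The supremum in \eqref{eq:I} may be restricted to a fixed sequence of fields that begins with $0$. Let $b(s,\cdot)$ be the best of the first $k$ for $\bar f_s$, and let $k\to\infty$ by monotone convergence. Optimizing over $\psi$ gives the claim.
\end{IEEEproof}

This proves the necessity in Theorem~\ref{thm:main}. Indeed, \eqref{eq:real} implies $\cD(\bar f,f)\to0$, so (a) passes to the limit. Along a subsequence, $\bar f_t\to f_t$ for almost every $t$ and for $t=\tau$. Then (b) follows from the semicontinuity of $h$ and $I$ and Fatou's lemma. Note that only the convergence of $\bar f$ was used.

\section{Velocity feedback from a potential}\label{sec:imitate}

In this section the dimension $D\ge2$ is fixed, and $(x,v)$ denotes a point of $\RR^{2D}$. An \emph{operation} on $[a,b]$ assigns an adapted process $Z^\zeta$ to each square integrable, $\mathcal F_a$-measurable initial state $\zeta$. We use the norm
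\[
\|Z\|^2=E\int_a^b|Z(t)|^2dt+E|Z(b)|^2 .
\]
The operation is \emph{attainable} if, for every $\zeta$, the process $Z^\zeta$ is a limit in this norm of solutions of \eqref{eq:gas} started at $\zeta$, with deterministic potentials. These may depend on the law of $\zeta$.

An operation that is, for each $\zeta$, a limit of attainable ones is attainable. So is the concatenation of two attainable operations, if the second depends continuously on its initial state. To see this, approximate the first closely enough, and then approximate the second from the state actually reached.

\subsection{Jumps of the velocity}

A \emph{shear field} has the form $g(x,v)e$, where $e$ is a constant unit vector, $g$ is smooth and bounded with bounded derivatives, and $e\cdot\nabla_vg=0$.

\begin{lemma}\label{lem:lens}
Let $\Psi(x,v)=(x,-v)$, or let $\Psi(x,v)=(x,v+g(x,v)e)$ for a shear field. For every $\zeta$ and $\eps>0$ there are $a'\in(a,a+\eps)$ and a potential on $[a,a']$ such that the solution started at $\zeta$ satisfies
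\[
E|Z(a')-\Psi(\zeta)|^2+E\int_a^{a'}|Z(t)|^2dt<\eps .
\]
\end{lemma}

\begin{IEEEproof}
We place a small system of lenses in each cell of a fine grid. The lenses convert velocity into position, where a potential can act on it, and then convert it back.

Rotate coordinates so that $e=e_1$, and write $v=(v_1,v')$. By truncation, which changes $\Psi(\zeta)$ little in mean square, we may assume that $g=g(x,v')$ has compact support. For the reversal put $g=0$. Fix $\kappa\in(\frac12,1)$, and then $M\ge4$ with $(1-\kappa)M>4\sup|\nabla_{v'}g|$. Let $\Lambda\ge1+\sup|g|$ be so large that $g=0$ for $|v'|\ge\Lambda$. Put
\[
L_1=4\Lambda,\qquad L_j=M\Lambda\quad(j\ge2).
\]
Tile $\RR^D$ by boxes of half-widths $\eta L_j$. In the box with center $c$ write $x=c+\eta y$, and put $t=a+\eta s$. Then \eqref{eq:gas} becomes
\begin{equation}\label{eq:scaled}
dy=v\,ds,\qquad dv=-\nabla_yU\,ds-\eta\lambda v\,ds+\sigma\sqrt\eta\,d\hat w ,
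\end{equation}
with $\hat w$ a Wiener process.

\emph{Ideal lenses.} First drop the last two terms and allow instantaneous kicks $v\mapsto v-\nabla\phi(y)$. In one coordinate, a \emph{turn of length $l$} consists of a kick with $\phi=y^2/(2l)$, a flight of duration $l$, and the same kick again. Its effect is
\[
(y,v)\mapsto(lv,\,-y/l),
\]
and the position moves along the segment from $y$ to $lv$. Two turns of length $1$ in every coordinate give $(y,v)\mapsto(-y,-v)$, which is the reversal. The shear takes three steps.
\begin{enumerate}
\item During one unit of time, make a turn of length $1$ in each coordinate $j\ge2$, and turns of lengths $1/(1+\kappa)$ and $\kappa/(1+\kappa)$ in the first. This gives
\[
(y',v')\mapsto(v',-y'),\qquad (y_1,v_1)\mapsto(-\kappa y_1,-v_1/\kappa).
\]
\item Kick with $\phi(y)=y_1g(c,y')$. In terms of the initial data, the velocity becomes $(-u,-p)$, where
\[
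u=v_1/\kappa+g(c,v'),\qquad p=y'-\kappa y_1\nabla_{v'}g(c,v').
\]
\item During a time $3\kappa$, make three turns of length $\kappa$ in each coordinate $j\ge2$, and two turns of length $3\kappa/2$ in the first. The final position is $(\kappa y_1,\kappa p)$ and the final velocity is
\begin{equation}\label{eq:ideal}
(u,\,v'/\kappa)=v/\kappa+g(c,v')e_1 .
\end{equation}
\end{enumerate}
The first coordinate of the position moves between the values $y_1$, $v_1/(1+\kappa)$, $\pm\kappa y_1$ and $-3\kappa u/2$. The others move between $y_j$, $\pm v_j$ and $\pm\kappa p_j$. If $|v|\le\Lambda$, then $|3\kappa u/2|\le3\Lambda<L_1$ and $|\kappa p_j|\le\kappa M\Lambda+4\Lambda\sup|\nabla_{v'}g|<L_j$. Hence, for small $\delta>0$, a trajectory that starts in
\[
\mathcal K=\{|y_j|\le(1-\delta)L_j\mbox{ for all }j,\ \ |v|\le\Lambda\}
\]
keeps $|y_j|\le(1-\delta)L_j$ throughout. The same is true for the reversal.

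\emph{Smooth potentials.} The periodic extension of $y_j^2/2$ has Lipschitz constant $L_j$. Convolve it with an even mollifier of radius less than $\delta L_j/2$. This keeps the Lipschitz bound and does not change the gradient near the trajectories above. In step 2, replace the factor $y_1$ by a smooth function that equals $y_1$ for $|y_1|\le(1+\kappa)L_1/2$, vanishes near $\pm L_1$, is bounded by $L_1$, and has slope $O(1/(1-\kappa))$. At that step the first coordinate is at most $\kappa L_1$ in modulus, so the trajectories are again unaffected. The modified $\phi$ vanishes near the faces of each box.

All kicks now come from smooth functions on $\RR^D$ with bounded derivatives. Their total impulse is at most $C\Lambda$, where $C$ depends on $\kappa$, $g$ and $D$, but not on $\Lambda$, $\delta$ or $\eta$. Replace each kick by the potential $\phi/\delta'$, applied during an additional interval of $s$-length $\delta'$, and return to \eqref{eq:scaled}. Let $\delta'\to0$, with $\eta$ small compared with the other parameters. By continuous dependence, the final velocity tends in probability to its ideal value, uniformly over $\mathcal K$ and over the centers $c$. Moreover, from any initial state,
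\begin{equation}\label{eq:impulse}
\sup_t|V(t)|\le|v|+C\Lambda+2\sigma\sup_t|w(t)-w(a)| .
\end{equation}

\emph{The error.} Let $(x,v)=\zeta$. By averaging over translations of the grid, we can place it so that the event $\{|y_j|>(1-\delta)L_j$ for some $j\}$ has probability at most $D\delta$. On $\mathcal K$ we use \eqref{eq:ideal} and $|c-x|=O(\eta)$, and off $\mathcal K$ we use \eqref{eq:impulse}. The mean square error in velocity is then at most
\[
2(\kappa^{-1}-1)^2E|v|^2+C'E\{|v|^2;\,|v|>\Lambda\}+C'\Lambda^2\delta+o(1),
\]
with $C'$ independent of $\Lambda$ and $\delta$. Choose $\kappa$, $\Lambda$, $\delta$, $\delta'$ and $\eta$ in this order. The duration is $O(\eta)$, so by \eqref{eq:impulse} the change of position and the time integral also tend to zero.
\end{IEEEproof}

It follows that a jump $\Psi$ followed by free motion is attainable. Since $\Psi$ is Lipschitz, so is free motion interrupted by finitely many such jumps at fixed times.

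\subsection{Divergence-free feedback}

A \emph{feedback} is a field $F(t,x,v)$ that is smooth in $(x,v)$ and, together with its $(x,v)$-derivatives, continuous on each closed piece of a finite partition of the time interval.

\begin{prop}\label{prop:divfree}
Let $F$ be a compactly supported feedback with $\dv F=0$. Then the operation defined by
\[
dX=V\,dt,\qquad dV=\big(F(t,X,V)-\lambda V\big)dt+\sigma\,dw
\]
is attainable.
\end{prop}

\begin{IEEEproof}
Suppose that feedbacks $F_j$ are uniformly bounded and uniformly Lipschitz, and converge pointwise to $F$ for almost every $t$. Gronwall's inequality gives $\sup|Z_j-Z|\le C\int|F_j-F|(t,Z(t))\,dt$, so the operations converge. We use this three times.

First, by step approximation and concatenation, we may assume that $F$ does not depend on $t$. Second, we may replace $F$ by its periodization in $v$ with a large period. Third, we may truncate the Fourier series in $v$, which converges in $C^1$. Each term is $a_k(x)\cos(k\cdot v)$ or $a_k(x)\sin(k\cdot v)$, and $\dv F=0$ forces $a_k(x)\cdot k=0$. Expanding $a_k$ in an orthonormal basis of $k^\perp$, we are left with a finite sum $F=G_0+\dots+G_{p-1}$ of shear fields.

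Now interrupt free motion at the times $a+j\delta<b$ by the jumps $v\mapsto v+p\delta\,G_{j\bmod p}(x,v)$. This operation is attainable. By Gronwall's inequality, its uniform distance from $Z$ is at most a constant times
\[
\sup_t\Big|\sum_{a+j\delta\le t}p\delta\,G_{j\bmod p}\big(Z(a+j\delta)\big)-\int_a^tF(Z(s))\,ds\Big| .
\]
This Riemann sum error is bounded, and it tends to zero on every continuous path.
\end{IEEEproof}

Any divergence-free feedback can be cut off so that the proposition applies. Indeed, the antisymmetric matrix
\[
A_{ij}=\int_0^1s^{D-2}\big(F_i(t,x,sv)v_j-F_j(t,x,sv)v_i\big)ds
\]
satisfies $\sum_j\partial_{v_j}A_{ij}=\int_0^1\frac{d}{ds}\big(s^{D-1}F_i(t,x,sv)\big)ds=F_i$. Let $\chi_L$ be smooth, equal to $1$ for $|(x,v)|\le L$ and to $0$ for $|(x,v)|\ge2L$. Then
\begin{equation}\label{eq:cutoff}
F^L_i=\sum_j\partial_{v_j}(\chi_LA_{ij})
\end{equation}
is divergence-free, equals $F$ on the smaller ball, and vanishes outside the larger one.

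\section{The bridge along a prescribed flow}\label{sec:suff}

We now prove the sufficiency in Theorem~\ref{thm:main}. We first find a one-particle feedback that nearly generates $f$. Its divergence is not zero, and we cancel it by driving a small fraction of the particles as linear systems. Throughout, $f$ satisfies (a) and (b), and $\eps\in(0,1)$ is fixed. The constants $C,C_0,C_1$ depend only on $f,R,\lambda,\sigma,\tau,n$.

\subsection{Statistics of the bridge}

We begin with an echo, which adds Gaussian noise to the initial state without transporting it. For small $t_0>0$, let $\chi=-1$ on an interval centered at $t_0/2$, and $\chi=1$ on the rest of $[0,t_0]$. Choose the interval so that $\int_0^{t_0}\chi(s)\cosh\big(\lambda(s-t_0/2)\big)ds=0$. By symmetry, $\chi$ is then orthogonal to every solution of $\ddot y=\lambda^2y$.

Let the particles move freely on $[0,t_0]$, and reverse their velocities at the two jumps of $\chi$. This is attainable by Lemma~\ref{lem:lens}. Put $m(s)=\chi(s)e^{-\lambda s}$ and $M(s)=\int_0^sm$. Then $M(t_0)=0$, and each particle satisfies
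\[
x(t_0)=x(0)-\sigma\int_0^{t_0}\frac Mm\,dw,\qquad v(t_0)=e^{-\lambda t_0}\Big(v(0)+\sigma\int_0^{t_0}\frac{dw}{m}\Big).
\]
The two stochastic integrals are uncorrelated, because
\[
\int_0^{t_0}\frac{M}{m^2}\,ds=-\int_0^{t_0}\chi(s)\Big[e^{-\lambda s}\int_0^se^{2\lambda s'}ds'\Big]ds
\]
and the bracket solves $\ddot y=\lambda^2y$. Thus at time $t_0$ the particles are independent, with law
\[
p_{t_0}=g_{t_0}*\gamma,\qquad g_{t_0}=\law\big(x(0),e^{-\lambda t_0}v(0)\big).
\]
Here $\gamma$ is a centered Gaussian density with independent coordinates, of variance $\delta_x>0$ in position and $\delta_v>0$ in velocity. Both variances tend to zero with $t_0$.

Next we fit $f$ into the remaining time. Let $\alpha=\tau/(\tau-t_0)$. For $t_0<t\le\tau$, let $g_t$ be the image of $f_{\alpha(t-t_0)}$ under $(x,v)\mapsto(x,\alpha v)$. Then $g$ conserves mass on $[t_0,\tau]$. Consider the flow that follows the echo up to $t_0$ and equals $g_t*\gamma$ afterwards. It tends to $f$ in $\cD$ as $t_0\to0$, by the continuity in $L^2$ of affine changes of time. Fix $t_0$ so that its squared distance from $f$ is at most $\eps$, and so that
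\[
h(p_{t_0})+\lambda nt_0\le h(f_0)+\eps ,
\]
which is possible by upper semicontinuity.

Neither the dilation of $v$ nor the convolution decreases $h$ or increases $I$. Also $\alpha\ge1$ and $\alpha(t-t_0)\le t$. Hence (b) gives
\begin{equation}\label{eq:gbudget}
h(g_t*\gamma)-h(p_{t_0})-\int_{t_0}^t\big(qI(g_s*\gamma)-\lambda n\big)ds\ \ge\ -R(t)-\eps
\end{equation}
for almost every $t\in[t_0,\tau]$ and for $t=\tau$. Until the final step, time runs over $[t_0,\tau]$.

\begin{lemma}\label{lem:paths}
There are random paths $\bar z^k=(\bar x^k,\bar v^k)$ with $d\bar x^k=\bar v^kdt$, $\law\bar z^k(t_0)=g_{t_0}$ and $\cD(\law\bar z^k,g)\to0$. Each $\bar v^k$ is continuous and piecewise affine, with finitely many deterministic breakpoints and square integrable values.
\end{lemma}

\begin{IEEEproof}
Let $u(t,x)$ be the conditional mean of $v$ given $x$ under $g_t$, and let $A=\iint|v|^2dg_t\,dt$. Since $g$ conserves mass, its position marginals agree, for almost every $t$ and at both ends, with a weakly continuous solution $\rho_t$ of $\partial_t\rho+\operatorname{div}(\rho u)=0$. The superposition principle \cite[Theorem 8.2.1]{AGS} states that such a solution, with $\iint|u|^2d\rho_t\,dt<\infty$, is the law at each time of a random absolutely continuous path $\xi$ with $\dot\xi=u(t,\xi)$.

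Divide $[t_0,\tau]$ into $k$ intervals $J_j$ of equal length $\delta$. Given $\xi$, and independently for each $j$, draw $s_j$ uniformly from $J_j$. Then draw $v_j$ from the conditional law of $v$ under $g_{s_j}$ given $x=\xi(s_j)$. Draw $v_0$ and $v_{k+1}$ in the same way at the times $t_0$ and $\tau$. Let $v^\circ=v_j$ on $J_j$, and let $x^\circ(t)=\xi(t_0)+\int_{t_0}^tv^\circ$.

Given $\xi$, the errors $\delta v_j-\int_{J_j}\dot\xi$ are independent and centered. At the grid points, therefore,
\[
E|x^\circ-\xi|^2\le\delta^2\sum_{j=1}^kE|v_j|^2=\delta A .
\]
It follows that $E|x^\circ(t)-\xi(s_j)|^2\le9\delta A$ for $t\in J_j$. The law of $(\xi(s_j),v_j)$ is the average $\hat g_j$ of $g_s$ over $J_j$. By convexity of $W_2^2$ and continuity of translations in $L^2$,
\[
\sum_j\int_{J_j}W_2(\hat g_j,g_t)^2dt\le\sum_j\frac1\delta\int_{J_j}\!\int_{J_j}W_2(g_s,g_t)^2ds\,dt\to0 .
\]
Finally, replace the jumps of $v^\circ$, including an initial one from $v_0$ and a final one to $v_{k+1}$, by linear ramps. Make them so short that the change in $L^2(dt\,dP)$ is less than $1/k$, and integrate to obtain $\bar x^k$.
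\end{IEEEproof}

Passing to a subsequence, we assume that $\law\bar z^k(t)\to g_t$ for almost every $t$ and for $t=\tau$. We set $p^k_t=\law\bar z^k(t)*\gamma$.

\subsection{SDE representation}

\begin{prop}\label{prop:sde}
There is a one-particle feedback $F^k$ such that the solution of \eqref{eq:one} with initial law $p_{t_0}$ has law $p^k_t$ at each time, with $E\sup|z|^2<\infty$ and $E\int|\dv F^k|\,dt<\infty$. The functions
\[
\Gamma_k(t)=\int_{t_0}^tE\{\dv F^k(s,z(s))\}\,ds
\]
are bounded below uniformly in $k$ and $t$. Moreover, $\liminf_k\Gamma_k(t)\ge-R(t)-\eps$ for almost every $t$ and for $t=\tau$.
\end{prop}

\begin{IEEEproof}
We omit the index $k$ while it is fixed. The linear system
\[
dy^x=y^v\,dt,\qquad dy^v=-Hy\,dt+\sigma\,dw,\qquad Hy=\frac{\delta_v}{\delta_x}y^x+\frac{q}{\delta_v}y^v,
\]
has invariant density $\gamma$. Let $y$ be a stationary solution independent of $\bar z$. Then $\hat z=\bar z+y$ has law $p_t$, and the drift of its velocity is $a=\dot{\bar v}-Hy$. Define
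\[
\hat a(t,z)=E\{a\mid\hat z(t)=z\}=\frac{E\big\{\big(\dot{\bar v}-H(z-\bar z)\big)\gamma(z-\bar z)\big\}}{p_t(z)},\qquad F=\hat a+\lambda v .
\]
This formula shows that $F$ is a feedback. Also $\iint|\hat a|^2p_t\le E\int|a|^2<\infty$.

By the mimicking theorem \cite[Corollary 3.7]{BS}, an It\^o process with integrable drift and constant diffusion matrix has the same one-time laws as some weak solution of the SDE whose drift is the conditional mean of its drift. Our SDE has locally Lipschitz coefficients, so its solution is pathwise unique. It therefore does not explode and has laws $p_t$. The bound on $\hat a$ gives $E\sup|z|^2<\infty$.

With $\nu=-y^v/\delta_v$, differentiation gives $\nabla_v\log p_t=E\{\nu\mid\hat z\}$ and
\[
\dv\hat a=-qn/\delta_v+E\{a\cdot\nu\mid\hat z\}-E\{a\mid\hat z\}\cdot E\{\nu\mid\hat z\},
\]
which is integrable. The Fokker-Planck equation for $p_t$ is a continuity equation with the square integrable velocity field $(v,\hat a-q\nabla_v\log p_t)$. The full Fisher information of $p_t$ is at most that of $\gamma$. Under these two conditions the entropy is absolutely continuous and obeys the chain rule \cite[Sections 10.1.2 and 10.4]{AGS}:
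\[
\frac{d}{dt}h(p_t)=-\int\nabla p_t\cdot(v,\ \hat a-q\nabla_v\log p_t)\,dz=\int(\dv\hat a)\,p_t\,dz+qI(p_t).
\]
All terms in the integration by parts are integrable. Thus
\begin{equation}\label{eq:Gamma}
\Gamma_k(t)=h(p^k_t)-h(p_{t_0})-\int_{t_0}^t\big(qI(p^k_s)-\lambda n\big)ds .
\end{equation}
The uniform lower bound follows from $h(p^k_t)\ge h(\gamma)$ and $I(p^k_t)\le n/\delta_v$.

It remains to pass to the limit. Suppose that $\mu_k\to\mu$ weakly, and put $P_k=\mu_k*\gamma$. Then $P_k$ and its gradient converge pointwise. Fatou's lemma for $P_k\log(\max\gamma/P_k)\ge0$ gives $\liminf h(P_k)\ge h(\mu*\gamma)$. By the Cauchy-Schwarz inequality,
\[
\mu_k*\frac{|\nabla_v\gamma|^2}{\gamma}-\frac{|\nabla_vP_k|^2}{P_k}\ge0 .
\]
The first term converges pointwise and has integral $n/\delta_v$, as does its limit. So Fatou's lemma gives $\limsup I(P_k)\le I(\mu*\gamma)$. The last claim now follows from \eqref{eq:Gamma}, the bound on $I(p^k_t)$, and \eqref{eq:gbudget}.
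\end{IEEEproof}

\subsection{Three auxiliary linear systems}

Mollify $(1-\eps)R\,1_{\{t>t_0\}}$ using past values only. This gives smooth nondecreasing functions $R_k$ with $R_k(t_0)=0$, $R_k\le(1-\eps)R$, and $R_k\to(1-\eps)R$ on $(t_0,\tau]$. The functions $G_k=\Gamma_k+R_k$ are uniformly bounded below. Also $\liminf G_k\ge-(1+R(\tau))\eps$ almost everywhere and at $\tau$. Write $G^\pm$ for positive and negative parts. By the reverse Fatou lemma, for large $k$,
\begin{equation}\label{eq:Gminus}
\int_{t_0}^\tau e^{2G_k^-(t)/(\eps n)}dt+e^{2G_k^-(\tau)/(\eps n)}\le C .
\end{equation}
Fix such a $k$ with $\cD(p^k,g*\gamma)^2\le\eps$, and write $G=G_k$.

Since $G^+$ is continuous and vanishes at $t_0$, there is a smooth function $b$, zero near $t_0$ and constant near $\tau$, such that $B=b^2$ satisfies $|B-G^+|\le\eps$. Define $\Xi$ by
\begin{equation}\label{eq:balance}
\Gamma_k+R_k-B=\eps n\,\Xi .
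\end{equation}
We now describe three kinds of particles, all governed by \eqref{eq:one} and started with law $p_{t_0}$. Their numbers, relative to the particles driven by $F^k$, will be $\eps$, $\beta$ and $\beta$, where $\beta>0$ is chosen last.

\emph{Buffer.} These particles absorb small errors. Their force is $F=-\dot\Xi v$, with divergence $-n\dot\Xi$. We have
\[
v(t)=e^{-\Xi(t)-\lambda(t-t_0)}v(t_0)+\sigma\int_{t_0}^te^{\Xi(s)-\Xi(t)-\lambda(t-s)}dw(s).
\]
Since $-1-G^-/(\eps n)\le\Xi\le1$, it follows that $E|v(t)|^2\le Ce^{2G^-(t)/(\eps n)}$. By \eqref{eq:Gminus}, $\|z\|^2\le C$.

\emph{Store.} These particles keep an entropy surplus for later use, by being confined in a narrow trap. Put $\ell=e^{-B/(\beta n)}\le1$ and $a=\dot\ell/\ell$, and apply
\[
F=(\dot a+\lambda a-\ell^{-2})x+av,\qquad \dv F=-\dot B/\beta .
\]
In the variables $y=x/\ell$ and $c=v-ax$, the system is
\[
dy=\ell^{-1}c\,dt,\qquad dc=-(\ell^{-1}y+\lambda c)\,dt+\sigma\,dw .
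\]
Hence $\frac{d}{dt}E(|y|^2+|c|^2)\le n\sigma^2$, however small $\ell$ is. Since $v=c+\dot\ell y$ and $\dot\ell(\tau)=0$, we get $\|z\|^2\le C(1+\int\dot\ell^2dt)$. Moreover,
\[
\beta\int_{t_0}^\tau\dot\ell^2dt=\frac{4}{n^2}\int_{t_0}^\tau\dot b^2\,\frac{b^2}{\beta}\,e^{-2b^2/(\beta n)}dt\to0\qquad(\beta\to0)
\]
by bounded convergence. Thus $\beta\|z\|^2\to0$.

\emph{Register.} These are the only particles that are measured. Their force is
\[
F=\frac{\dot R_k}{\beta n}\,v,\qquad \dv F=\dot R_k/\beta .
\]
Let $K>0$. For $j\ge1$, let $t_j$ be the first time at which $R_k=jK\beta n$, keeping only the times before $\tau$. At each $t_j$, subtract from every coordinate of $v$ its nearest integer. Between these times velocities are amplified by at most $e^K$. So each coordinate of $v$ has second moment at most $C_0e^{2K}$ at all times, and $\|z\|^2\le Ce^{2K}$. We take
\[
K=C_1/\eps,\qquad C_1=\log\big(\sqrt{2\pi e}\,(1+\sqrt{2C_0})\big).
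\]

Finally, fix $\beta\le\eps$ so small that $\beta\|z\|^2\le\eps$ for both the store and the register.

\subsection{The many-particle SDE}

Split the gas into $N_0$ main particles, driven by $F^k$, and $N_1,N_2,N_3$ buffer, store and register particles. As $N\to\infty$, let $N_1/N_0\to\eps$, $N_2/N_0\to\beta$ and $N_3/N_0\to\beta$. Let $Z^*=(z_i)$ be the resulting process on $[0,\tau]$, echo included. Its particles are independent, so the preceding estimates give
\begin{equation}\label{eq:close}
\limsup_{N\to\infty}\frac1N\cD\big(\law Z^*,f^{\otimes N}\big)^2\le C\eps .
\end{equation}
By the law of large numbers, $S_N=\frac1N\sum_i(\sup|z_i|^2+\sup|w_i|^2)$ converges in $L^1$ to a finite constant $S_\infty$. We turn $Z^*$ into a protocol in four steps. Constants $C'$ may depend on everything except $N$.

\emph{1) Exact cancellation of the divergence.} Replace the coefficient $\dot\Xi$ of the buffer by
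\[
\xi_N(t,Z)=\frac{1}{nN_1}\sum_{i\notin{\rm buffer}}\dv F_i(t,z_i),
\]
where $F_i$ is the force on particle $i$. This coefficient does not involve the buffer variables. Hence the resulting feedback $\mathbf F$ on $\RR^{2D}$ satisfies $\dv\mathbf F=0$ identically. Call the new process $Z'$. Only the buffer has changed.

By \eqref{eq:balance} and the law of large numbers, $e_N=\int|\xi_N-\dot\Xi|\,dt\to0$ in $L^1$. When $e_N\le1$, Gronwall's inequality gives $\sup|z_i'-z_i|\le C'e_N\sup|z_i|$ for each buffer particle. Therefore $\frac1N\sup|Z'-Z^*|^2\to0$ in probability.

\emph{2) Finitely many messages.} The velocities of the register form a vector in $\RR^{D'}$, where $D'=nN_3$. At time $t_j$, if its norm is at most $\sqrt{2C_0D'}\,e^K$, the message is the nearest point of $\mathbb Z^{D'}$. Otherwise the message is $0$. The message is then subtracted from the vector. The number of times $t_j$ does not depend on $N$. So, by the law of large numbers, this rule agrees with the earlier one at every $t_j$ with probability tending to one.

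The unit cubes centered at the possible messages lie in a ball of radius $\varrho=\sqrt{D'}(1+\sqrt{2C_0}\,e^K)$. Its volume is at most $(2\pi e\varrho^2/D')^{D'/2}\le e^{D'(K+C_1)}$. At most $R_k(t)/(K\beta n)$ messages precede $t$, and $N_3\le\beta N$ for large $N$. Consequently
\[
r(t)\le\frac{R_k(t)}{K\beta n}\cdot\frac{nN_3(K+C_1)}{N}\le(1+\eps)(1-\eps)R(t)\le R(t).
\]
If $R=0$, there are no messages.

\emph{3) Compact support.} Replace $\mathbf F$ by its cutoff \eqref{eq:cutoff}, with $L^2=(4S_\infty+1)N$, and use the messages of step 2. Call the process $Z''$. With probability tending to one, $Z'$ stays in the ball of radius $L$ and $Z''=Z'$.

The new force vanishes when $|V|\ge2L$. Between two messages, consider the last time at which $|V|\le2L$. This shows that $|V|$ exceeds the larger of $2L$ and its initial value by at most $4\sigma\sup|w|$. Subtracting a message does not increase $|V|$. Hence $\frac1N\sup|Z''|^2\le C'(1+S_N)$, which is uniformly integrable. It follows that
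\begin{equation}\label{eq:last}
\frac1N\,E\sup_t|Z''(t)-Z^*(t)|^2\to0 .
\end{equation}

\emph{4) Potentials.} Fix $N$. The echo is attainable, and so is the motion of $Z''$ between messages, by Proposition~\ref{prop:divfree}. These operations are Lipschitz in the initial state. A message $m$ is subtracted, up to an error that vanishes with $\eta$, by applying the linear potential $m\cdot X_{\rm register}/\eta$ on $(t_j,t_j+\eta]$.

The message is a bounded function of the state, continuous outside a Lebesgue null set. The state $Z''(t_j-)$ has a density, by Girsanov's theorem. So mean square convergence to this state implies mean square convergence of the states after the subtraction. The concatenation argument of Section~\ref{sec:imitate} therefore applies at each $t_j$. It gives a protocol, with the same message times and alphabets, whose solution satisfies $\|Z-Z''\|\le1$ on $[0,\tau]$.

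By \eqref{eq:close} and \eqref{eq:last}, these protocols satisfy $\limsup_N\frac1N\cD(\law Z,f^{\otimes N})^2\le C\eps$. Letting $\eps$ decrease slowly with $N$ gives \eqref{eq:real}. This completes the proof of Theorem~\ref{thm:main}.

\section{Bridge with arbitrary boundary densities}

Theorem~\ref{thm:main} turns optimization over realizable flows into a problem with convex constraints, since (a) is linear and $\Delta_f(t)$ is convex in $f$. We illustrate this with the two-point problem. Write $\rho_t$ for position marginals, and $M_\theta$ for the centered Gaussian density on $\RR^n$ with variance $\theta$ in each coordinate.

\begin{prop}\label{prop:two}
Let $f_0,f_\tau\in\mathcal P_2$ have finite entropy, let $R\ge0$ be constant, and put $S=h(f_0)-h(f_\tau)-R$. Some flow from $f_0$ to $f_\tau$ is realizable with budget $R$ if and only if $S<\lambda n\tau$. Every such flow satisfies
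\begin{equation}\label{eq:action}
\int_0^\tau\!\!\int|v|^2df_t\,dt\ \ge\ \frac{W_2(\rho_0,\rho_\tau)^2}{\tau}+n\tau\theta_*,\qquad\theta_*=\frac{qn\tau}{\lambda n\tau-S}.
\end{equation}
If $f_0=\rho_0(x)M_T(v)$, $f_\tau=\rho_\tau(x)M_T(v)$ and $\theta_*\ge T$, then a realizable flow attains equality.
\end{prop}

\begin{IEEEproof}
Let $u_t(x)$ be the conditional mean velocity, and put $n\theta_t=\int|v-u_t|^2df_t$. The Cram\'er-Rao inequality, conditionally on $x$, gives $I(f_t)\ge n/\theta_t$. So (b) at $\tau$ implies $qn\int_0^\tau\theta_t^{-1}dt\le\lambda n\tau-S$. Hence $S<\lambda n\tau$ and, by the Cauchy-Schwarz inequality, $\int\theta_t\,dt\ge\tau\theta_*$. By (a) and the Benamou-Brenier formula \cite{BB}, $\iint|u_t|^2d\rho_t\,dt\ge W_2(\rho_0,\rho_\tau)^2/\tau$. Adding the two bounds gives \eqref{eq:action}.

Conversely, let $\rho_t$ be the displacement interpolation, with velocity field $u_t$, and put $f_t=\rho_t(x)M_\theta(v-u_t(x))$ for $0<t<\tau$. Then (a) holds, $I(f_t)=n/\theta$, and $\Delta_f(\tau)\le R$ exactly when $\theta\ge\theta_*$. By McCann's theorem \cite{McCann}, $h(\rho_t)$ is concave in $t$. Thus, for $0<t<\tau$,
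\[
\Delta_f(t)\le h(f_0)-\Big(1-\frac t\tau\Big)h(\rho_0)-\frac t\tau h(\rho_\tau)-\frac n2\log(2\pi e\theta)+\Big(\frac q\theta-\lambda\Big)nt .
\]
The right side is affine in $t$, and it is below $R$ for large $\theta$. In the last case of the statement take $\theta=\theta_*$. The values at the two ends are then $-\frac n2\log(\theta_*/T)$ and $R-\frac n2\log(\theta_*/T)$, both at most $R$. Theorem~\ref{thm:main} applies.
\end{IEEEproof}

Suppose that $\lambda>0$ and $q=\lambda T$, so that $T$ is the temperature of the bath. The heat released per particle is $Q=\lambda\iint(|v|^2-nT)\,df_t\,dt$. Between equilibria at temperature $T$ with $0\le S<\lambda n\tau$, its minimum over realizable flows is therefore
\[
Q_{\min}=\frac{\lambda\,W_2(\rho_0,\rho_\tau)^2}{\tau}+\frac{TS}{1-S/(\lambda n\tau)} .
\]
The first term is the overdamped transport cost \cite{Aurell,DS}. The second is the Landauer heat, reduced by the information gathered and increased by inertia.

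\section{Illustrative examples}

\emph{The Ornstein-Uhlenbeck bridge.} Suppose that a nondegenerate Gaussian flow is generated by a linear feedback, with closed-loop matrix $\hat A(t)$. The Lyapunov equation gives $\frac{d}{dt}h(f_t)=\operatorname{tr}\hat A+qI(f_t)$, so that $\dot\Delta_f=-\operatorname{tr}\hat A-\lambda n$. For \eqref{eq:CG} this equals $4/(1-t)$. By \eqref{eq:price}, following the marginals of the bridge on $[t_1,t_2]\subset(0,1)$ costs exactly
\[
4\log\frac{1-t_1}{1-t_2}
\]
nats per particle. Each halving of the time to go costs four bits.

\emph{Running a diffusion backwards.} Let $g$ be a mass-conserving flow with $\Delta_g\equiv0$, for instance a Gaussian flow in a quadratic potential. Its reversal $f_t(x,v)=g_{\tau-t}(x,-v)$ also conserves mass, and
\[
\Delta_f(t)=2\big(h(g_\tau)-h(g_{\tau-t})\big).
\]
If the entropy of $g$ increases, then retracing $g$ costs exactly twice the entropy gained.

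\emph{Cooling.} Let $q=\lambda T$ and $f_t=\rho(x)M_{\theta_t}(v)$, with $\rho$ fixed. Then
\[
\Delta_f(t)=\frac n2\log\frac{\theta_0}{\theta_t}+\lambda n\int_0^t\Big(\frac T{\theta_s}-1\Big)ds .
\]
Holding the gas at $\theta<T$ takes exactly $\lambda n(T/\theta-1)$ nats per particle and unit time, so the entropy pumping rate of \cite{KQ,HS} is the exact price. This example also shows that (b) cannot be replaced by a differential inequality. A gas that starts at temperature $T$ and is held at $2T$ for a time $t_1$ can then be held at $T/2$ for a time $t_2$, with no measurement, if and only if $\lambda(t_1-2t_2)\ge\log2$.

\emph{The role of interaction.} Suppose that $U$ is a sum of one-body potentials and nothing is measured. The solution map of each particle then has Jacobian $e^{-\lambda nt}$. Hence $\|f_t\|_\infty\le e^{\lambda nt}\|f_0\|_\infty$, and this bound survives in the limit. By Proposition~\ref{prop:two}, many-body potentials lead from a bounded $f_0$ to any $f_\tau\in\mathcal P_2$ of larger entropy, bounded or not. So Theorem~\ref{thm:main} fails without interaction.

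\section{Conclusion}

For a large Langevin gas in an unrestricted many-body potential, conservation of mass and inequality \eqref{eq:intro} describe all realizable interpolations of densities. The largest deficit along an interpolation, when positive, is the information that it requires. The construction imitates velocity feedback by microscopic lenses, and balances phase volume with three linear systems that use a vanishing fraction of the particles. It is asymptotic and gives no rate in $N$. We have not treated potentials of limited strength, pair interactions only, or the higher order linear systems of \cite{CG} under output feedback.

\end{document}
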